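# Verifying Sellers' Utilities in First-Price Diffusion Auctions on All Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

In a diffusion auction, sellers pay buyers to invite their friends. Galimullin, Mittelmann, and Perrussel introduced a strategic logic for such auctions and showed how to check its formulas on a given social network. We ask whether a formula can be checked on all networks at once. We consider their first-price auction, and formulas built only from the sellers' utilities and the coalition modalities.

For these formulas we determine exactly which numbers of sellers and rounds make the problem decidable. With one seller, validity is coNP-complete for formulas that look one, two, or three rounds ahead, and undecidable for four. With two or more sellers, it is undecidable for one round. The border is the same whether or not infinite networks are admitted. As a consequence, the strategic logic of finite first-price diffusion auctions has no recursive axiomatisation.

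## Introduction

A seller who knows only a few buyers may earn more by rewarding them for spreading the word. This idea underlies *diffusion auctions* (Li et al. 2017). Galimullin, Mittelmann, and Perrussel (2026) proposed the logic $\mathcal{SL}^n$ for reasoning about $n$ sellers who spend their budgets on such referrals, and proved that its model-checking problem is PSPACE-complete.

Model checking takes the whole network, with all its valuations, as input. Yet a seller usually pays for referrals because she does not know who lies beyond her neighbours. She would like guarantees of the form "in every market that meets these assumptions, I can reach this utility". Such a guarantee is a *validity* of the logic over the markets that run her auction. Can it be verified?

We study this question for the running example of Galimullin et al., the single item, multiple units, first price (SMF) auction. We use only formulas about the sellers' money. They cannot name a buyer, follow a friendship link, or ask who wins the item, and they have no propositional variables and no iteration. A formula of depth $d$ sees only the utilities that the sellers can obtain within $d$ rounds.

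**Contribution.** We classify validity for these formulas by depth and number of sellers. Over finite markets the results are as follows.

| | depth 0 | depth 1, 2, or 3 | depth 4 or more |
|---|---|---|---|
| one seller | decidable | coNP-complete | $\Pi^0_1$-complete |
| two or more sellers | decidable | $\Pi^0_1$-complete | $\Pi^0_1$-complete |

If infinite markets are admitted, the decidable entries are unchanged and the others remain undecidable.

The main result is the threshold for a single seller. Up to three rounds, every invalid formula fails on a tree of polynomial size. In four rounds, the seller can combine two chains of two referrals. The costs of the chains add up, while only the higher of their best bids counts. This interplay of sum and maximum suffices to encode Post's correspondence problem.

## Diffusion Auctions on Unknown Networks

We recall the part of the framework of Galimullin et al. that we need. Buyers' names and budgets do not affect our formulas, so we omit them. In our constructions, each buyer can be given a budget equal to her valuation.

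**Definition 1.** A *market* has sellers $s_1,\dots,s_n$, a countable non-empty set of buyers, and a symmetric irreflexive friendship relation. We write $F(a)$ for the set of buyers who are friends of agent $a$. Each seller $s$ has a budget $Bdg(s)$, each buyer $b$ has a valuation $V(b)$, and $I(b,s)$ is the *price* that $s$ pays for a referral by $b$. All these numbers are non-negative rationals.

The buyers in $F(s)$ are the *participants* of $s$. Her *top bidder* is the participant with the highest valuation, with ties broken by a fixed order. The SMF utility of $s_i$ is
$$Bdg(s_i)+\max\{V(b) \mid b\in F(s_i) \text{ is not the top bidder of any } s_j \text{ with } j<i\},$$
where $\max\emptyset=0$.

**Definition 2.** In a *round*, each seller $s$ makes a *move*: she either skips, written $\bullet$, or picks a participant $b$ with $I(b,s)\leqslant Bdg(s)$. Among the sellers who pick the same buyer $b$, the one offering the highest price *succeeds*, with ties broken by a fixed order. She pays $I(b,s)$, and all buyers in $F(b)$ become her participants. A failed move has the effect of a skip.

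We admit an infinite market only if the top bidders and maxima in Definition 1 exist after every finite sequence of rounds.

**Definition 3.** Let $\mathsf S=\{\sigma_1,\dots,\sigma_n\}$ be the sellers' names, and let $ut_i$ denote the utility of $s_i$. The *utility fragment* of $\mathcal{SL}^n$ is given by
$$\varphi ::= z_1ut_1+\dots+z_nut_n\geqslant z \mid \lnot\varphi \mid (\varphi\land\varphi) \mid \langle\![\mathsf C]\!\rangle\varphi,$$
where the coefficients are integers and $\mathsf C\subseteq\mathsf S$. Formula $\langle\![\mathsf C]\!\rangle\varphi$ holds if the sellers in $\mathsf C$ have moves such that, for all moves of the others, $\varphi$ holds after the round. Its dual is $[\!\langle\mathsf C\rangle\!]\varphi:=\lnot\langle\![\mathsf C]\!\rangle\lnot\varphi$.

The *depth* of a formula is its nesting depth of modalities, and $\mathcal U^n_d$ is the set of formulas of depth at most $d$. A formula is *valid* if it holds in all markets with $n$ sellers, and *finitely valid* if it holds in all finite ones.

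Equalities, rational constants, and membership in intervals are the usual abbreviations. For one seller, we write $ut$ for $ut_1$, $\mathsf E$ for $\langle\![\sigma_1]\!\rangle$ ("after some move"), and $\mathsf A$ for $\lnot\mathsf E\lnot$ ("after every move"). The only other modality, $\langle\![\emptyset]\!\rangle$, is equivalent to $\mathsf A$.

**Example 1.** The formula $(ut=10\land\mathsf E(ut=7))\to\mathsf{EE}(ut=4)$ is not valid. It fails for a seller with budget 3 and a single buyer with valuation 7 and price 3.

It becomes valid if we replace $\mathsf E(ut=7)$ by $\mathsf E(ut=7\land\mathsf E(ut=0))$. The highest bid never falls, so reaching utility 0 shows that it was 0 all along. Hence the budget is 10, the first move costs 3, and the seller can make it twice. Thus formulas can learn about budgets and bids separately, although they see only their sum.

Two facts are immediate. First, depth 0 is decidable: every vector of non-negative rationals is the utility vector of a finite market, so the problem is one of linear arithmetic. Second, finite validity is always in $\Pi^0_1$, since we can enumerate the finite markets and evaluate the formula on each.

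## Reasoning About a Single Seller

Fix a market with one seller $s$. A sequence of buyers $\pi=b_1\dots b_k$, possibly with repetitions, is a *play* if

- $b_i\in F(s)\cup F(b_1)\cup\dots\cup F(b_{i-1})$ for all $i$, and
- its *cost* $c(\pi)=\sum_i I(b_i,s)$ is at most $Bdg(s)$.

Plays are exactly the sequences of buyers that the seller can pay in turn. Let $g(\pi)$ be the *top bid* after $\pi$, that is, the highest valuation of a participant, or 0 if there is none. The utility after $\pi$ is $Bdg(s)-c(\pi)+g(\pi)$. We say that $\pi$ *satisfies* a formula if the market after $\pi$ does, and we write $\varepsilon$ for the empty play.

If the total cost of plays $\rho$ and $\rho'$ is within the budget, then $\rho\rho'$ is a play, and
$$c(\rho\rho')=c(\rho)+c(\rho'),\qquad g(\rho\rho')=\max(g(\rho),g(\rho')). \tag{1}$$

### Three Rounds

**Theorem 1.** Every satisfiable $\varphi\in\mathcal U^1_3$ holds in a market whose network is a tree with $O(|\varphi|^4)$ buyers. For $1\leqslant d\leqslant3$, validity and finite validity for $\mathcal U^1_d$ coincide and are coNP-complete.

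*Proof.* Let $\varphi$ hold in $M$. Any finite prefix-closed set $T$ of plays of $M$ is a tree with root $\varepsilon$. We turn it into a market $M_T$ as follows.

- The root is the seller, with the same budget as in $M$.
- Every other node $t$ is a buyer with valuation 0. Her price is that of the last entry $last(t)$ of $t$.
- Each node is a friend of its children.
- Each node $t$, including the root, has one further friend $t^*$, with valuation $g(t)$ and the unaffordable price $Bdg(s)+1$.

The plays of $M_T$ are the affordable sequences $\pi=(t_1,\dots,t_k)$ of non-root nodes in which the parent of each $t_i$ is the root or occurs earlier. Put $\hat\pi=last(t_1)\dots last(t_k)$. All non-empty proper prefixes of $t_i$ occur before it in $\pi$, so $\hat\pi$ is a play of $M$, of the same cost.

For the same reason, the participants after $\hat\pi$ are those who participate after one of the plays $\varepsilon,t_1,\dots,t_k$. So $\pi$ and $\hat\pi$ both have top bid $\max(g(\varepsilon),g(t_1),\dots,g(t_k))$, and they give the same utility.

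We now choose $T$. For each play $\rho$ of $M$ and each subformula $\mathsf E\chi$ of $\varphi$, select a buyer $b$ such that $\rho b$ is a play satisfying $\chi$, if there is one. Call the selected buyers the *witnesses* of $\rho$. Starting from $\{\varepsilon\}$, add nodes in three stages.

1. Add $a$ for each witness $a$ of $\varepsilon$.
2. Let $a,a'$ be nodes from stage 1, possibly equal. For each witness $b$ of $a$, add $ab$. If $aa'$ is a play, each witness $b$ of $aa'$ lies in $F(s)\cup F(a)\cup F(a')$. Hence $ab$ or $a'b$ is a play, and we add one that is.
3. For each node $ab$ from stage 2 and each witness $b'$ of $ab$, add $abb'$.

Then $|T|=O(|\varphi|^4)$. A play $\pi$ of $M_T$ of length at most 2 is empty or has the form $(a)$, $(a,a')$, or $(a,ab)$. In each case, every witness of $\hat\pi$ is the last entry of a node $t$ whose parent is the root or occurs in $\pi$. Since costs agree, $\pi t$ is a play.

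We claim that $\pi$ and $\hat\pi$ agree on a subformula $\psi$ whenever the length of $\pi$ plus the depth of $\psi$ is at most 3. We use induction on $\psi$. Atoms and Boolean connectives are immediate. For $\psi=\mathsf E\chi$, a skip is matched by a skip, and a move $t$ in $M_T$ is matched by $last(t)$. If paying some buyer after $\hat\pi$ makes $\chi$ true, then so does paying the selected witness, and we have just seen that this move can be matched in $M_T$. Hence $\varphi$ holds in $M_T$.

To decide satisfiability in NP, guess a tree of this size, and treat the budget, prices, and valuations as unknowns. For each sequence of at most three buyers that the tree permits, guess whether it is affordable. If it is, guess a participant of highest valuation and the truth values of the atoms of $\varphi$. These guesses determine whether $\varphi$ holds. They amount to polynomially many strict and non-strict linear inequalities, whose solvability over $\mathbb Q$ can be tested in polynomial time.

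For hardness, replace each variable $q_i$ ($i\geqslant1$) of a propositional formula by $\mathsf E(ut=i)$. Every assignment is realised by a market with budget 0: for each true $q_i$, take a participant with price and valuation 0 who has one further friend, of valuation $i$. ∎

### Four Rounds

With a fourth round, the selection above need not stop. The play $(a,ab,a')$ may require a new friend $b'$ of $a'$. Then $(a',a'b',a)$ may require a new friend of $a$, and so on. We use this dependency to describe sets of points in the plane.

**Definition 4.** Fix colours $1,\dots,N$. Each colour $\tau$ has a *side*, left ($\mathsf L$) or right ($\mathsf R$), and a *level* $\ell_\tau\in\{2,4,6\}$. A *picture* assigns to each colour $\tau$ a set $P_\tau$ of rational points in $(0,1)^2$. Points of different colours count as different points. For a left point $x$ of colour $\tau$ and a right point $y$ of colour $\mu$, let
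$$D(x,y)=D(y,x)=\begin{cases}x_1-y_1&\text{if }\ell_\tau>\ell_\mu,\\ x_2-y_2&\text{if }\ell_\tau<\ell_\mu,\\ \max(x_1-y_1,\;x_2-y_2)&\text{if }\ell_\tau=\ell_\mu.\end{cases}$$

A *test* on a point $x$ is a statement "some $y\in P_\mu$ has $D(x,y)\bowtie0$", where $\mu$ is on the side opposite to $x$ and ${\bowtie}\in\{<,=,>\}$.

A *specification* consists of such colours, a Boolean combination $\beta_\tau$ of tests for each colour $\tau$, and a set of left colours called *start colours*. A picture *meets* it if every $x\in P_\tau$ satisfies $\beta_\tau$, for all $\tau$, and some point has a start colour.

An instance of Post's correspondence problem (PCP) is a finite list of pairs $(u_i,v_i)$ of non-empty words. A *solution* is a non-empty sequence of indices with $u_{i_1}u_{i_2}\dots=v_{i_1}v_{i_2}\dots$. The existence of a finite solution is $\Sigma^0_1$-complete (Post 1946), and the existence of an infinite solution is undecidable (Ruohonen 1985). The next lemma is proved in the Technical Appendix.

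**Lemma 1.** From a PCP instance one can compute a specification that is met by a finite picture iff the instance has a finite solution, and by some picture iff the instance has an infinite solution.

**Theorem 2.** For $\mathcal U^1_4$, finite validity is $\Pi^0_1$-complete and validity is undecidable. This remains so if networks are restricted to trees of height at most three rooted at the seller.

*Proof.* Given a specification, we construct $\Phi\in\mathcal U^1_4$. Every market satisfying $\Phi$ will yield a picture meeting the specification, and every such picture will yield a tree of height at most three satisfying $\Phi$. Both constructions preserve finiteness, so the theorem follows from Lemma 1 by considering $\lnot\Phi$.

**Coding points.** Put $c_\tau=1000\tau$, $\kappa_{\mathsf L}=100$, $\kappa_{\mathsf R}=200$, and $K=1000(2N+1)$. A play *codes* a point $x$ of colour $\tau$ if its top bid and cost are
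$$g(x)=\ell_\tau+x_1-x_2,\qquad c(x)=\begin{cases}c_\tau-x_2&\text{if $\tau$ is left,}\\ c_\tau+x_1&\text{if $\tau$ is right.}\end{cases}$$
A play codes at most one point. Let $r_{\tau\mu}=\max(\ell_\tau,\ell_\mu)-c_\tau-c_\mu$. For a left point $x$ of colour $\tau$ and a right point $y$ of colour $\mu$,
$$\begin{aligned}\max(g(x),g(y))-c(x)-c(y)&=\max(\ell_\tau+x_1-y_1,\;\ell_\mu+x_2-y_2)-c_\tau-c_\mu\\&=r_{\tau\mu}+D(x,y).\end{aligned} \tag{2}$$
The last step holds because distinct levels differ by at least 2, while coordinates differ by less than 1. The value in (2) lies in the interval $(1,7)-c_\tau-c_\mu$. Also $c(x)+c(y)<K$.

**The formula.** Write $net$ for $ut-K$. For an interval $J$, define
$$\begin{aligned}init&:=(net=0)\land\mathsf E\big(net=3K\land\mathsf E(net=2K)\big),\\ cost(J)&:=\mathsf A(net>K\to 3K-net\in J).\end{aligned}$$
For a colour $\tau$ and a side $e$, define
$$point_\tau:=\begin{cases}net+c_\tau-\ell_\tau\in(0,1)\;\land\;cost((c_\tau-1,c_\tau))&\text{if $\tau$ is left,}\\ net+c_\tau-\ell_\tau\in(-1,0)\;\land\;cost((c_\tau,c_\tau+1))&\text{if $\tau$ is right,}\end{cases}$$
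$$key_e:=(net=-\kappa_e)\land cost(\{\kappa_e\})\land\mathsf A\Big(net\geqslant-400\lor\bigvee_{\tau\text{ on side }e}point_\tau\Big).$$

Now let $\tau$ be on side $e$, let $\bar e$ be the other side, and consider a test in $\beta_\tau$ with colour $\mu$ and relation $\bowtie$. With $J=\{r_{\tau\mu}+\delta \mid -1<\delta<1,\ \delta\bowtie0\}$, put
$$\begin{aligned}turn&:=net+c_\tau+\kappa_{\bar e}\in(1,7),\\ yes&:=\mathsf A(net-\kappa_{\bar e}\notin J)\land\mathsf A(turn\to\mathsf E(net\in J)),\\ no&:=\mathsf A(turn\to\mathsf A(net\notin J)).\end{aligned}$$
Obtain $\beta^*_\tau$ from $\beta_\tau$ by pushing negations down to the tests, and then replacing each unnegated test by its $yes$ and each negated test by its $no$. Let $start_{\mathsf L}:=\mathsf E\bigvee_{\tau\text{ a start colour}}point_\tau$ and $start_{\mathsf R}:=\top$. Finally,
$$\Phi:=init\land\bigwedge_{e\in\{\mathsf L,\mathsf R\}}\mathsf E\Big(key_e\land start_e\land\bigwedge_{\tau\text{ on side }e}\mathsf A(point_\tau\to\beta_\tau^*)\Big).$$
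Since $point_\tau$ has depth 1 and $\beta^*_\tau$ has depth at most 2, we have $\Phi\in\mathcal U^1_4$.

**From a market to a picture.** Suppose that $\Phi$ holds in an arbitrary market. The first move in $init$ changes the utility, so it pays a buyer $w$. The second lowers the utility by $K$, so it costs at least $K$. The budget is at most the initial utility, which is $K$. It follows that
$$Bdg(s)=K,\qquad g(\varepsilon)=0,\qquad c(w)=0,\qquad g(w)=3K.$$
In particular, $net(\pi)=g(\pi)-c(\pi)$ for every play $\pi$.

Buyer $w$ lets us measure costs. If $net(\pi)\leqslant0$, then $g(\pi)\leqslant K$, so $\pi w$ is a play with $net(\pi w)=3K-c(\pi)>K$. Therefore, if such a $\pi$ satisfies $cost(J)$, then $c(\pi)\in J$. Hence every play satisfying $point_\tau$ codes a point of colour $\tau$.

For each side $e$, fix a move $k_e$ that makes the corresponding conjunct of $\Phi$ true. By $key_e$, it is a buyer with $c(k_e)=\kappa_e$ and $g(k_e)=0$. For $\tau$ on side $e$, let $P_\tau$ consist of the points coded by the plays $k_eb$ that satisfy $point_\tau$. A skip after $k_e$ satisfies no $point_\tau$, so $start_{\mathsf L}$ provides a point with a start colour.

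Let $\rho=k_eb$ satisfy $point_\tau$ and code $x$. Then $\rho$ satisfies $\beta_\tau^*$. To see that $x$ satisfies $\beta_\tau$, it suffices to show that $no$ at $\rho$ makes the corresponding test on $x$ false, and $yes$ makes it true. Note that $\rho k_{\bar e}$ is a play satisfying $turn$.

Suppose that $\rho$ satisfies $no$. Let $y\in P_\mu$ be coded by $\rho'=k_{\bar e}b'$. By (1) and (2), $\rho\rho'$ is a play with $net(\rho\rho')=r_{\tau\mu}+D(x,y)$. This value is outside $J$, so $D(x,y)\bowtie0$ fails.

Suppose that $\rho$ satisfies $yes$. Then some move $b'$ after $\rho k_{\bar e}$ gives $net\in J$. If $b'$ were a skip, or were already a participant after $\rho$, the seller could make this move directly after $\rho$. Omitting $k_{\bar e}$ saves $\kappa_{\bar e}$ and leaves the top bid unchanged, because $g(k_{\bar e})=0$. She would thus reach $net-\kappa_{\bar e}\in J$, which the first conjunct of $yes$ forbids.

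So $b'$ is a friend of $k_{\bar e}$, and $\rho'=k_{\bar e}b'$ is a play in its own right. If $net(\rho')\geqslant-400$, then (1) gives $net(\rho\rho')>-c_\tau-401$, which is above $J$. Hence, by $key_{\bar e}$, the play $\rho'$ satisfies $point_{\mu'}$ for some $\mu'$ on side $\bar e$, and it codes a point $y\in P_{\mu'}$. By (2), $r_{\tau\mu'}+D(x,y)\in J$. This forces $\mu'=\mu$ and $D(x,y)\bowtie0$, as required.

**From a picture to a market.** Given a picture meeting the specification, build the following tree.

- The seller has budget $K$ and participants $w,z,k_{\mathsf L},k_{\mathsf R}$, with prices $0,K,\kappa_{\mathsf L},\kappa_{\mathsf R}$ and valuation 0.
- For each point $x$ on side $e$, buyer $k_e$ has a friend $b_x$ with price $c(x)-\kappa_e$ and valuation 0.
- Buyer $w$ has one further friend, of valuation $3K$. Each $b_x$ has one further friend, of valuation $g(x)$. These friends have the unaffordable price $K+1$.

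At any time, only finitely many participants have a positive valuation, so top bids exist. The play $wz$ shows that $init$ holds. After a play $\pi$ that avoids $w$, the only move giving $net>K$ is $w$. So such a $\pi$ satisfies $cost(J)$ iff $c(\pi)\in J$.

After $k_e$, the possible moves are $\bullet,w,k_{\mathsf L},k_{\mathsf R}$, and the buyers $b_x$ with $x$ on side $e$. The first four give $net\geqslant-400$ and satisfy no $point_\tau$. The play $k_eb_x$ codes $x$, and it satisfies $point_\tau$ exactly when $\tau$ is the colour of $x$. Hence $k_e$ satisfies $key_e$ and $start_e$.

It remains to check $\beta^*_\tau$ at $\rho=k_eb_x$ for $x\in P_\tau$. The possible moves after $\rho$ are the same as after $k_e$. Move $w$ gives $net>K$. Each other move gives a value of $net$ within 10 of $-c_\tau-q$, where $q$ is as follows.

| move | $\bullet$ | $k_{\mathsf L}$ | $k_{\mathsf R}$ | $b_{x'}$, with $x'$ of colour $\tau'$ on side $e$ |
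|---|---|---|---|---|
| $q$ | $0$ | $100$ | $200$ | $c_{\tau'}-\kappa_e$ |

All these values of $q$ are multiples of 100. Only $k_{\bar e}$ has $q=\kappa_{\bar e}$, so it is the only move satisfying $turn$. No move has $q=c_\mu-\kappa_{\bar e}$, as one sees modulo 1000, so the first conjunct of $yes$ holds.

Inserting $k_{\bar e}$ lowers $net$ by exactly $\kappa_{\bar e}$, so none of these moves gives $net\in J$ after $\rho k_{\bar e}$. The new moves after $\rho k_{\bar e}$ are the buyers $b_y$ with $y$ on side $\bar e$, and all of them are affordable. By (2), move $b_y$ gives $net\in J$ iff $y\in P_\mu$ and $D(x,y)\bowtie0$. Thus $yes$ holds at $\rho$ iff the test is true of $x$, and $no$ holds iff it is false. So $\rho$ satisfies $\beta^*_\tau$, and $\Phi$ holds. ∎

## Reasoning About Several Sellers

With two sellers, a single modality can say that every move of one seller has a suitable reply by the other. Both moves pick initial participants, so the dependency used above appears in the first round.

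**Definition 5.** A *closure system* consists of an integer $m\geqslant1$, a rational $x_0\in(0,m]$, and finitely many Boolean combinations $\theta_j(x,y)$ of linear inequalities with rational coefficients. A *solution* is a set $X\subseteq\mathbb Q\cap(0,m]$ containing $x_0$ such that, for every $j$ and every $x\in X$, some $y\in X$ satisfies $\theta_j(x,y)$.

The next lemma is also proved in the Technical Appendix.

**Lemma 2.** It is $\Sigma^0_1$-hard to decide whether a closure system has a finite solution, and undecidable whether it has a solution.

To pass from closure systems to markets, we must control the two ways in which sellers interfere. One seller may outbid another for a referral, and $s_1$ may take away the top bidder of $s_2$.

**Theorem 3.** For every $n\geqslant2$, finite validity for $\mathcal U^n_1$ is $\Pi^0_1$-complete, and validity is undecidable.

*Proof.* Given a closure system, write $x$ for $ut_1-(m+2)$ and $y$ for $ut_2-1$. Let $\Psi$ be the conjunction of the following formulas, with one instance of (c) for each $j$:
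$$\begin{aligned}
&\text{(a)}&& ut_1=1\land ut_2=1\land\langle\![\mathsf S]\!\rangle(ut_1=0)\land\langle\![\mathsf S]\!\rangle(x=x_0),\\
&\text{(b)}&& \langle\![\emptyset]\!\rangle(x\leqslant m\land y\leqslant m),\\
&\text{(c)}&& [\!\langle\mathsf S\setminus\{\sigma_2\}\rangle\!]\big((x\leqslant0\land ut_2=0)\lor(x>0\land y>0\land\theta_j(x,y))\big),\\
&\text{(d)}&& [\!\langle\mathsf S\setminus\{\sigma_1\}\rangle\!]\big((y\leqslant0\land ut_1=0)\lor(y>0\land x=y)\big).
\end{aligned}$$
By Lemma 2, it suffices to show that $\Psi$ holds in some (finite) market iff the system has a (finite) solution.

Let $X$ be a solution. Put $s_1$ and $s_2$ in separate components, each with budget 1, and leave the other sellers isolated. All participants have valuation 0 and price 1 for their own seller, and all other prices are 0. For $i=1,2$, seller $s_i$ has one participant with no further friends. For each $\xi\in X$, she also has a participant with one further friend, whose valuation is $m+2+\xi$ if $i=1$, and $1+\xi$ if $i=2$.

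In this market the sellers choose their utilities independently, from $\{0,1\}\cup(m+2+X)$ and $\{0,1\}\cup(1+X)$ respectively. So $\Psi$ holds.

Conversely, let $\Psi$ hold in some market. For a move $a$ of $s_i$, let $f_i(a)$ be her remaining budget plus the highest valuation among her participants, assuming that $a$ succeeds. Consider a round in which $s_1$ and $s_2$ make moves $a$ and $b$, with failed moves counted as skips. Then $ut_1=f_1(a)$ and $ut_2\leqslant f_2(b)$. The inequality can be strict only if the top bidder of $s_1$ has a positive valuation and is a participant of $s_2$. We claim that
$$ut_2=f_2(b)\quad\text{whenever } a=\bullet,\ \text{or } ut_1=0,\ \text{or } x>0. \tag{3}$$

If $ut_1=0$, all participants of $s_1$ have valuation 0, which gives the second case. By (a), some round gives $ut_1=0$. So her initial participants all have valuation 0, which gives the first case.

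By the first case and (a), $f_1(\bullet)=f_2(\bullet)=1$. By the first case and (b), $f_2(b)\leqslant m+1$ for every $b$, since all other sellers may skip. Now if $x>0$, the top bidder of $s_1$ has a valuation above $m+1$, because the budget of $s_1$ is at most 1. This bidder is therefore not a participant of $s_2$, which proves (3).

Let $X$ be the set of positive values of $f_1(a)-(m+2)$, and let $Y$ be the set of positive values of $f_2(b)-1$. By (a) and (b), $x_0\in X\subseteq(0,m]$. A move that contributes to $X$ or $Y$ raises $f_i$ above $f_i(\bullet)$, so it picks a buyer who has a friend with a positive valuation.

Take $\xi\in X$, arising from a move $a$, and fix $j$. Let $s_1$ pick $a$, let $s_3,\dots,s_n$ skip, and let $s_2$ reply as in (c). If $a$ failed, then $s_2$ would have paid this same buyer. We would have $ut_1=1$ and, by (3), $ut_2=f_2(a)>0$, which falsifies both disjuncts. So $a$ succeeds, $x=\xi$, and the second disjunct holds. By (3), the value $\eta$ of $y$ belongs to $Y$, and $\theta_j(\xi,\eta)$ holds.

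Take $\eta\in Y$, arising from a move $b$. Let $s_2$ pick $b$, let $s_3,\dots,s_n$ skip, and let $s_1$ reply as in (d). If $b$ failed, we would have $ut_1=f_1(b)>0$ and $ut_2\leqslant1$, which falsifies both disjuncts. So $b$ succeeds. Each disjunct implies $ut_1=0$ or $x>0$, so $y=\eta>0$ by (3). Hence the second disjunct holds and $\eta\in X$.

Thus $Y\subseteq X$, and $X$ is a solution. It is finite if the market is. ∎

**Corollary 1.** For no $n\geqslant1$ is the set of $\mathcal{SL}^n$ formulas valid on finite SMF markets recursively axiomatisable. Moreover, no computable function of $\varphi\in\mathcal U^1_4$ bounds the number of buyers in a smallest finite market falsifying $\varphi$, when one exists.

*Proof.* By Theorems 2 and 3, the set of finite validities is $\Pi^0_1$-hard, and so it is not recursively enumerable. For the second claim, the method of linear inequalities from Theorem 1 decides, for any depth, whether $\varphi$ can fail on a given finite graph. A computable bound would thus decide finite validity, contradicting Theorem 2. ∎

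## Related Work

**Logics for auctions and resources.** The model and the logic are due to Galimullin, Mittelmann, and Perrussel (2026), whose work is the closest to ours. Their complexity results concern a given finite mechanism, and they name axiomatisation as a further direction. Corollary 1 rules out a recursive axiomatisation of $\mathcal{SL}^n$ over finite SMF markets. We know of no earlier result on deciding validity in their logics.

Validity is decidable in Coalition Logic (Pauly 2002) and in the dynamic epistemic logic with budgets and costs of Dolgorukov, Galimullin, and Gladyshev (2024). Bulling and Goranko (2013) obtain undecidability for a strategic logic with payoff constraints, but for model checking over an unbounded horizon.

Theorem 1 combines two standard methods: selecting witnesses at bounded modal depth (see Halpern 1995), and guessing a system of linear inequalities (Fagin, Halpern, and Megiddo 1990). The difference here is that a buyer selected for one play also becomes available in others.

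**Model updates and two-variable logic.** Undecidability is known for quantified announcements (Ågotnes, van Ditmarsch, and French 2016) and for relation-changing logics (Areces et al. 2018). Those proofs inspect the model with ordinary modalities and propositional variables, and the utility fragment has neither.

Lemma 1 is inspired by Schwentick and Zeume (2012). They view structures with two total preorders as labelled points in the plane, and they prove by reduction from PCP that finite satisfiability of two-variable logic over them is undecidable. The use of ordered data to match positions in a PCP solution goes back to Bojańczyk et al. (2011). These results do not apply directly, since our tests compare only points on opposite sides and see a single sign for each pair. Lemma 2 uses Minsky's (1967) coding of counters by prime powers.

## Conclusion

We have determined when statements about sellers' utilities in the SMF auction can be verified without knowing the network. Apart from depth 0, this is possible exactly for one seller and at most three rounds, where small trees suffice as counterexamples. With one more round, or one more seller, the problem is undecidable.

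Our proofs use the first-price rule, and we make no claim about other payment rules or about the class of all mechanisms. It would be interesting to locate the threshold for second-price auctions. The exact degree of undecidability over infinite markets also remains open.

## References

Ågotnes, T.; van Ditmarsch, H.; and French, T. 2016. The Undecidability of Quantified Announcements. *Studia Logica* 104(4).

Areces, C.; Fervari, R.; Hoffmann, G.; and Martel, M. 2018. Satisfiability for Relation-Changing Logics. *Journal of Logic and Computation* 28(7).

Bojańczyk, M.; David, C.; Muscholl, A.; Schwentick, T.; and Segoufin, L. 2011. Two-Variable Logic on Data Words. *ACM Transactions on Computational Logic* 12(4).

Bulling, N.; and Goranko, V. 2013. How to Be Both Rich and Happy: Combining Quantitative and Qualitative Strategic Reasoning about Multi-Player Games. arXiv:1303.0789.

Dolgorukov, V.; Galimullin, R.; and Gladyshev, M. 2024. Dynamic Epistemic Logic of Resource Bounded Information Mining Agents. In *Proceedings of AAMAS*. arXiv:2401.13369.

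Fagin, R.; Halpern, J. Y.; and Megiddo, N. 1990. A Logic for Reasoning about Probabilities. *Information and Computation* 87.

Galimullin, R.; Mittelmann, M.; and Perrussel, L. 2026. Formal Verification of Diffusion Auctions. In *Proceedings of AAAI*. arXiv:2511.08765.

Halpern, J. Y. 1995. The Effect of Bounding the Number of Primitive Propositions and the Depth of Nesting on the Complexity of Modal Logic. *Artificial Intelligence* 75(2).

Li, B.; Hao, D.; Zhao, D.; and Zhou, T. 2017. Mechanism Design in Social Networks. In *Proceedings of AAAI*.

Minsky, M. 1967. *Computation: Finite and Infinite Machines*. Prentice-Hall.

Pauly, M. 2002. A Modal Logic for Coalitional Power in Games. *Journal of Logic and Computation* 12(1).

Post, E. 1946. A Variant of a Recursively Unsolvable Problem. *Bulletin of the American Mathematical Society* 52.

Ruohonen, K. 1985. Reversible Machines and Post's Correspondence Problem for Biprefix Morphisms. *Elektronische Informationsverarbeitung und Kybernetik* 21(12).

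Schwentick, T.; and Zeume, T. 2012. Two-Variable Logic with Two Order Relations. *Logical Methods in Computer Science* 8(1). arXiv:1110.1439.

## Technical Appendix

**Lemma 1.** From a PCP instance one can compute a specification that is met by a finite picture iff the instance has a finite solution, and by some picture iff the instance has an infinite solution.

*Proof.* The sign of $D$ depends only on the order of the coordinates. When constructing a picture, we may therefore use arbitrary rational points, and afterwards apply an increasing map $\mathbb Q\to\mathbb Q\cap(0,1)$ to all coordinates. We first develop three tools, each of which preserves finiteness.

**Comparing coordinates.** For colours $\tau,\mu$ of level 4, on any sides, and $k\in\{1,2\}$, we may use the statement "some $y\in P_\mu$ has $x_k\bowtie y_k$" as a test on $x\in P_\tau$.

For $k=1$, add a left colour $\mu^{\mathsf L}$ of level 6 and a right colour $\mu^{\mathsf R}$ of level 2. Between these two, and between either of them and an opposite colour of level 4, $D$ compares first coordinates. So equality tests in both directions can require that $\mu^{\mathsf L}$ and $\mu^{\mathsf R}$ have the same set of first coordinates. They can also require that $\mu$ has the same set as whichever of the two is opposite to it. The desired statement is then a test against whichever of the two is opposite to $\tau$.

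For $k=2$, exchange levels 2 and 6. The added requirements can always be met by copies of $P_\mu$.

**Antichains.** A set of points is an *antichain* if no two distinct points $x',x$ in it satisfy $x'\leqslant x$ coordinatewise. In an antichain, each coordinate identifies the point, and the two coordinates order the points in opposite ways.

Let $H$ be the set of all points whose colours belong to a given family of left colours of level 4. To force $H$ to be an antichain, add right colours $\gamma_1,\gamma_2$ of level 4. For all $x\in H$ and $k\in\{1,2\}$, require that:

1. some $y\in P_{\gamma_k}$ has $D(x,y)=0$, and none has $D(x,y)<0$;
2. no $y\in P_{\gamma_k}$ has $y_k=x_k$;
3. no point of $H$ of another colour has first coordinate $x_1$.

Suppose that $x'\leqslant x$ are distinct points of $H$. By requirement 3, they differ in some coordinate, say $x'_2<x_2$. Take $y\in P_{\gamma_1}$ with $D(x,y)=0$. Then $x\leqslant y$, and $x_1<y_1$ by requirement 2. So $x'$ is strictly below $y$ in both coordinates, and $D(x',y)<0$, contradicting requirement 1. The case $x'_1<x_1$ is symmetric and uses $\gamma_2$.

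Conversely, an antichain $H$ of integer points meets the requirements with $P_{\gamma_1}=H+(\frac12,0)$ and $P_{\gamma_2}=H+(0,\frac12)$.

**Links.** Let $W$ be an antichain with colours from a set $\Gamma$, ordered by the first coordinate. Let $f,h$ be partial maps from $\Gamma$ to a finite set $\Theta$, which we apply to points through their colours. To *link* $f$ to $h$, add a new antichain $H$ with one fresh colour for each $\theta\in\Theta$, and require that:

- the points of $H$ of colour $\theta$ have the same set of first coordinates as the points $x\in W$ with $f(x)=\theta$;
- they have the same set of second coordinates as the points $x\in W$ with $h(x)=\theta$.

Each point of $H$ then pairs the point of $W$ in its column with the point of $W$ in its row. Since $H$ and $W$ are antichains, this pairing is an order isomorphism
$$\iota:\{x\in W\mid f(x)\text{ is defined}\}\to\{x\in W\mid h(x)\text{ is defined}\}$$
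with $h(\iota(x))=f(x)$. Conversely, if $W$ consists of integer points and such an $\iota$ exists, we can take for $H$ the points $(x_1,\iota(x)_2)$, coloured by $f(x)$.

**The specification.** A *$u$-position* is a pair $(i,j)$ with $1\leqslant j\leqslant|u_i|$, and it carries the $j$-th letter of $u_i$. If $j<|u_i|$, it may be followed only by $(i,j+1)$. Otherwise it may be followed by any $(i',1)$ or by a marker $\#$. The marker may be followed by any $(i',1)$. Define $v$-positions in the same way.

A *cell* is a pair of a $u$-position and a $v$-position that carry the same letter, or the pair $(\#,\#)$, which we also write as $\#$. For cells, write $\alpha\to\alpha'$ if each component of $\alpha$ may be followed by the corresponding component of $\alpha'$.

Take an antichain $W$ whose colours are the pairs $(\alpha,\alpha')$ with $\alpha\to\alpha'$, and write $(\alpha(x),\alpha'(x))$ for the colour of $x$. The start colours are those with $\alpha=\#$. Require that a point with $\alpha(x)=\#$ has no earlier point in $W$, and that a point with $\alpha'(x)=\#$ has no later one. Add two links.

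- *Successor link:* $f(x)=\alpha'(x)$ and $h(x)=\alpha(x)$, each undefined when its value would be $\#$.
- *Index link:* $f(x)=i$ if the $u$-position of $\alpha(x)$ is $(i,1)$, and $h(x)=i$ if its $v$-position is $(i,1)$. Otherwise they are undefined.

**Correctness.** The two factorisations of a solution word give a sequence of cells $\#=\alpha_0\to\alpha_1\to\cdots$, which ends with $\#$ if the solution is finite. For each consecutive pair, put a point of colour $(\alpha_t,\alpha_{t+1})$ at $(t,-t)$. The first isomorphism sends each point other than the last to the next one. The second sends the beginning of the $r$-th $u$-factor to the beginning of the $r$-th $v$-factor. This gives a picture meeting the specification, and it is finite if the solution is.

Conversely, take any picture meeting the specification. Then $W$ has a first point $x^0$, and this is the only point with $\alpha=\#$. The successor link gives an order isomorphism $\iota$ onto $W\setminus\{x^0\}$. Its domain is $W$, except for a last point with $\alpha'=\#$ if there is one. Put $x^{t+1}=\iota(x^t)$ for as long as this is defined.

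By induction, $x^0<\dots<x^t$ is an initial segment of $W$. Indeed, if $\iota(x^t)$ is defined, then $\iota$ maps this initial segment onto the initial segment $x^1<\dots<x^{t+1}$ of $W\setminus\{x^0\}$. So the sequence either is infinite, or exhausts $W$ and ends at a point with $\alpha'=\#$. It has at least two points, because $\#\to\#$ fails.

Since $\alpha(x^{t+1})=\alpha'(x^t)$, we have $\#\to\alpha(x^1)\to\alpha(x^2)\to\cdots$. These cells spell a non-empty word with two factorisations $u_{i_1}u_{i_2}\dots=v_{j_1}v_{j_2}\dots$. The isomorphism of the index link sends the $r$-th smallest point of its domain to the $r$-th smallest point of its range. Hence $i_r=j_r$ for all $r$, and in the finite case the two sequences have the same length.

We obtain a solution, which is finite if the picture is. Finally, repeating a finite solution forever gives an infinite one. ∎

**Lemma 2.** It is $\Sigma^0_1$-hard to decide whether a closure system has a finite solution, and undecidable whether it has a solution.

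*Proof.* Halting of deterministic two-counter machines, started with both counters at zero, is $\Sigma^0_1$-complete (Minsky 1967). Name the counters by the primes 2 and 3. A non-halting state either increments a counter $p$, or tests $p$ for zero and decrements it if it is positive.

Take as *tags* the states, a copy $q^0$ of each testing state $q$, and the sets $\{2,3,5\}$, $\{2,5\}$, and $\{3,5\}$. Number the tags $0,\dots,m-1$. Every number in $(0,m]$ is uniquely of the form $\langle a,r\rangle:=a+r$, with $a$ a tag and $0<r\leqslant1$. Let $x_0=\langle q_{in},1\rangle$, where $q_{in}$ is the initial state.

Each demand below is a formula $\theta_j(x,y)$. It says that if $x$ has the indicated form, then $y$ is one of the indicated numbers. An alternative whose second component would exceed 1 is unavailable.

1. For a set tag $Q$ and $r<1$, $\langle Q,r\rangle$ demands $\langle Q,pr\rangle$ for some $p\in Q$.
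2. For each state $q$, $\langle q,r\rangle$ demands $\langle\{2,3,5\},r\rangle$.
3. If $q$ increments $p$ and moves to $q'$, then $\langle q,r\rangle$ demands $\langle q',r/(5p)\rangle$.
4. If $q$ tests $p$, moving to $q'$ on zero and to $q''$ otherwise, then $\langle q,r\rangle$ demands $\langle q^0,r\rangle$ or $\langle q'',pr/5\rangle$.
5. For such a $q$, $\langle q^0,r\rangle$ demands $\langle q',r/5\rangle$. As a separate demand, it demands $\langle\{2,3,5\}\setminus\{p\},r\rangle$.

Let $X$ be a solution. Each use of demand 1 at least doubles $r$, so repeated use must stop at $r=1$. Hence $\langle Q,r\rangle\in X$ implies that $1/r$ is an integer with all its prime factors in $Q$. By demand 2, $\langle q,r\rangle\in X$ implies that $1/r$ is an integer.

Code the configuration at time $t$, with state $q$ and counter values $i$ and $k$, by $\langle q,2^{-i}3^{-k}5^{-t}\rangle$. We show by induction that $X$ contains the codes of the whole run. Increments follow from demand 3. At a test of a zero counter $p$, the second alternative of demand 4 is impossible, since $5/(pr)$ is not an integer. At a test of a positive counter, the first alternative is impossible by demand 5, since $p$ divides $1/r$. In both cases, the remaining alternative puts the next code in $X$. Codes at different times are distinct, so $X$ is infinite if the machine does not halt.

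Conversely, take the codes of the run, the numbers $\langle q^0,r\rangle$ at the tests that find zero, and a finite chain for demand 1 from each set-tagged number that these demand. This is a solution, and it is finite if the machine halts. So a finite solution exists iff the machine halts.

For the second claim, add an unsatisfiable demand for each number whose tag is a halting state. The resulting system has a solution iff the machine does not halt. ∎
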